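\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

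\title{\bfseries The Exact Worst-Case Type-II Error of\\[3pt]
Test Supermartingales under Lower-Tail Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A test supermartingale rejects the null hypothesis the first time its wealth
rises above $\frac1\alpha$. Forr\'e recently bounded the probability that this
has not happened by time $t$, given a lower bound on the accumulated drift of
the log-wealth and an upper bound on the accumulated cumulant generating
functions of its losses. The exponent of that \emph{master inequality} is a
single Legendre transform, read at time $t$.

We determine the exact worst case under the same hypotheses. Its exponent is
the largest \emph{sum} of Legendre transforms along a chain of intermediate
times, and it is computed by a one-line recursion. The result is an equality at
every level and every horizon, finite or infinite. It improves the exponent of
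the master inequality by a factor that can be arbitrarily large. It also shows
that the master inequality is optimal for the fixed-horizon error and in the
homogeneous case.

We then find the exact worst case for majorants of a prescribed shape, and a
necessary and sufficient series test for the hypotheses to force power one. For
a sub-Gaussian lower tail with constant variance proxy and nonincreasing drifts
$c_n\ge0$, the test reads $\sum_nc_n^2=\infty$. When the accumulated drift is
$c\sqrt t$, the master inequality stays bounded away from zero, while the
worst-case error decays as an explicit power of $t$.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

In testing by betting \cite{RGVS23}, a statistician starts with one unit of
wealth and multiplies it at step $n$ by a nonnegative factor $E_n$ whose
conditional mean under the null $\Prob_0$ is at most one. The wealth
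$W_t=\prod_{n\le t}E_n$ is a test supermartingale, and the null is rejected at
\[
   \tau_\alpha:=\inf\{t\in\N:\ W_t>\tfrac1\alpha\}.
\]
Ville's inequality bounds the type-I error by $\alpha$. Our subject is the
sequential type-II error $\bar\gamma_t(\alpha)=\Prob_1(\tau_\alpha>t)$ under an
alternative $\Prob_1$. A positive drift of $\log W_t$ does not control it
\cite[Thm.~3.7]{For26b}, so a hypothesis on the lower tails of the $\log E_n$
is needed.

\subsection*{One look at the wealth is not enough}

Forr\'e \cite{For26a} reduces a whole family of such hypotheses to two
deterministic sequences. The number $C_k$ bounds from below the conditional
drifts accumulated by time $k$. The function $\Psi^{(k)}$ bounds from above the
accumulated conditional cumulant generating functions of the losses. Write
$\ell=\log\frac1\alpha$, $\Delta_k=(C_k-\ell)_+$ and
$I_k(x)=\sup_{s\ge0}\{sx-\Psi^{(k)}(s)\}$. The master inequality
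\cite[Thm.~3.2(b)]{For26a} states that
\begin{equation}\label{eq:forre}
   \bar\gamma_t(\alpha)\ \le\ \Prob_1\bigl(W_t\le\tfrac1\alpha\bigr)
   \ \le\ e^{-I_t(\Delta_t)} .
\end{equation}
Since $\bar\gamma_t(\alpha)$ is nonincreasing in $t$, its exponent can be raised
at once to $H_t=\max_{k\le t}I_k(\Delta_k)$. Even then the wealth is inspected
at a single time, whereas a test that has not rejected has stayed below the
threshold at all earlier times.

\subsection*{One recursion, and it is exact}

Let $D_k=\max_{j\le k}\Delta_j$, with $D_0=0$, and define
\[
   J_0:=0,\qquad J_t:=\max_{0\le j<t}\bigl\{J_j+I_t(D_t-D_j)\bigr\} .
\]
Our main result, Theorem~\ref{thm:chain}, is the identity
\begin{equation}\label{eq:intro}
   \sup\ \bar\gamma_t(\alpha)\ =\ e^{-J_t} ,
\end{equation}
where the supremum runs over all testing problems and betting sequences that
satisfy the hypotheses of \eqref{eq:forre}. It holds for every $\alpha$, every
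$t\le\infty$ and every $(C_k,\Psi^{(k)})$, after a normalisation that leaves the
hypotheses unchanged. No convexity, smoothness or independence is assumed. The
term $j=0$ of the recursion already gives the bound on $\bar\gamma_t(\alpha)$ in
\eqref{eq:forre}.

For the upper bound we lower the exponential tilt at finitely many times. For
the lower bound we take the least concave majorant of the points $(D_k,J_k)$ and
read off from its increments a sequence of independent two-valued bets. The
recursion is precisely what keeps those bets within the hypotheses.

\subsection*{What the formula gives}

For majorants that vanish at the origin like a power greater than one, $J_t$ is
comparable to the sum of the exponents of \eqref{eq:forre} over the dyadic
scales of the deviation, while $H_t$ is the largest term of that sum
(Theorem~\ref{thm:series}). This yields a series test for power one. If the
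majorants have a prescribed shape, as in the applications of \cite{For26a}, a
still larger exponent $K_t$ is available, and it is again exact
(Theorem~\ref{thm:shape}). Here are the three exponents as $t\to\infty$ for
$\Psi^{(k)}(s)=k\sigma^2s^2/2$, in units of $c^2/(2\sigma^2)$:
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lccc@{}}
\toprule
Accumulated drift & $H_t$ (from \cite{For26a}) & $J_t$ & $K_t$\\
\midrule
$C_t=ct$ & $t$ & $t$ & $t$\\
$C_t=ct^{2/3}$ & $t^{1/3}$ & $\frac{32}{27}\,t^{1/3}$ & $\frac43\,t^{1/3}$\\
$C_t=c\sqrt t$ & $1$ & $(0.2036\ldots)\log t$ & $\frac14\log t$\\
\bottomrule
\end{tabular}
\end{center}
The first row is an instance of a general fact. When $C_k$ and $\Psi^{(k)}$ are
linear in $k$, the right-hand side of \eqref{eq:forre} is itself the worst case,
and not even a constant factor can be gained (Corollary~\ref{cor:homog}).

\subsection*{Relation to earlier work, and scope}

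The setting and the hypotheses are those of \cite{For26a}. The lower bounds that
match \eqref{eq:forre} there are on the exponential scale and concern i.i.d.\
increments. Bets with a rare and very large payoff appear in
\cite[\S4.2 and App.~A]{For26a} as counterexamples, together with the device of
adding an outcome that only the null can produce. We borrow both. The companion
paper \cite{For26b} optimises the bets for a given testing problem, which is a
different extremal question from ours.

Exponential supermartingales are treated systematically by Howard, Ramdas,
McAuliffe and Sekhon \cite{How20}, and predictable tilts are standard
\cite{WSR24}. Those works bound the probability of crossing a boundary at
\emph{some} time, whereas our event is to stay on one side of it at \emph{all}
times. Balsubramani \cite{Bal26} gives identities for the slack in such
inequalities under a given law. Chernoff bounds for convex events are classical
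\cite{Csi84}, and least concave majorants are known to govern the non-crossing
probabilities of Brownian motion with a large trend \cite{BH05,HMS21}. For
deterministic majorants, the upper bound in Theorem~\ref{thm:shape} belongs to
that line of work; what the theorem adds is the predictable case and equality at
finite horizons. First-passage asymptotics for a given independent walk under
Lindeberg's condition are in \cite{DSW18}. We know of no earlier form of the
exponent $J_t$ or of \eqref{eq:intro}.

Ramdas \cite{Ram26} characterises the i.i.d.\ problems for which some power-one
test exists; we ask when the hypotheses force a given test to have power one.
Our sum-of-squares criterion resembles Kakutani's dichotomy for likelihood
ratios \cite{Kak48} and the criterion of Wang, Agrawal and Ramdas \cite{WAR26}
for bankruptcy under the null.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:chain} states the
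main theorem. Sections~\ref{sec:ladder}--\ref{sec:fading} treat prescribed
shapes, power one and fading drifts, and Section~\ref{sec:discussion} describes
the limits of the results. Proofs are deferred to Appendix~\ref{app:proofs}, and
Appendix~\ref{app:quoted} states the classical results they use.

\section{Setup and notation}
\label{sec:setup}

We write $\N=\{1,2,\dots\}$ and $x_+=\max\{x,0\}$, and use the conventions
$e^{-\infty}=0$, $0\cdot\infty=0$ and $\inf\emptyset=\infty$. Unless stated
otherwise, ``a.s.''\ refers to $\Prob_1$.

\subsection{The filtered setting}

\begin{definition}[Testing problem, bets, errors]\label{def:setting}
A \emph{testing problem} is a filtered space $(\Omega,\Fc,(\Fc_t)_{t\ge0})$ with
$\Fc_0$ trivial, together with probability measures $\Prob_0,\Prob_1$ such that
$\Prob_1\ll\Prob_0$ on each $\Fc_t$. A \emph{betting sequence} is an adapted
$[0,\infty]$-valued sequence $(E_n)_{n\in\N}$ with
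$\E_{\Prob_0}[E_n\mid\Fc_{n-1}]\le1$ $\Prob_0$-a.s. Put $L_n=\log E_n$ and
$W_t=\prod_{n\le t}E_n$. For $\alpha\in(0,1)$ let $\ell=\log\frac1\alpha$, let
$\tau_\alpha$ be as above, and put
\[
   \gamma_t(\alpha):=\Prob_1\bigl(W_t\le\tfrac1\alpha\bigr),\qquad
   \bar\gamma_t(\alpha):=\Prob_1(\tau_\alpha>t),\qquad
   \bar\gamma_\infty(\alpha):=\Prob_1(\tau_\alpha=\infty).
\]
The sequence has \emph{power one} at level $\alpha$ if
$\bar\gamma_\infty(\alpha)=0$.
\end{definition}

\subsection{The hypotheses, and the class they define}

Fix $s_{\max}\in(0,\infty]$ and let $\Sc=[0,s_{\max})$ be the set of tilts.

\begin{definition}[Certificates and aggregate; {\cite[Def.~2.7]{For26a}}]
\label{def:main}
\emph{Certificates} for a betting sequence are $\Fc_{n-1}$-measurable random
variables $c_n\in\R$ (the drifts) and $\psi_n(s)\in[0,\infty]$ (the majorants),
with $\psi_n(0)=0$, such that for all $n\in\N$ and $s\in\Sc$,
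\begin{equation}\label{eq:cert}
   \E_{\Prob_1}[L_n\mid\Fc_{n-1}]\ge c_n,\qquad
   \log\E_{\Prob_1}\bigl[e^{s(c_n-L_n)}\mid\Fc_{n-1}\bigr]\le\psi_n(s)
   \qquad\text{a.s.}
\end{equation}
Numbers $C_k\in\R$ and functions $\Psi^{(k)}:\Sc\to[0,\infty]$ form an
\emph{aggregate} for these certificates if, for all $k\in\N$ and $s\in\Sc$,
\begin{equation}\label{eq:agg}
   \sum_{n\le k}c_n\ge C_k,\qquad \sum_{n\le k}\psi_n(s)\le\Psi^{(k)}(s)
   \qquad\text{a.s.}
\end{equation}
We set $C_0=0$ and $\Psi^{(0)}=0$.
\end{definition}

From now on $\alpha$ and $(C_k,\Psi^{(k)})_{k\in\N}$ are fixed. We denote by
$\Bc$ the class of all betting sequences, in all testing problems, that have
certificates with this aggregate. Because $\psi_n\ge0$ and $\psi_n(0)=0$, the
class does not change if $\Psi^{(k)}(s)$ is replaced by
$\inf_{m\ge k}\Psi^{(m)}(s)$ for $s>0$ and by $0$ for $s=0$. We therefore assume,
without loss of generality, that
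\begin{equation}\label{eq:norm}
   \Psi^{(k)}(0)=0\qquad\text{and}\qquad\Psi^{(k)}\le\Psi^{(k+1)}
   \qquad(k\in\N).
\end{equation}
The replacement can only strengthen \eqref{eq:forre}, and all our comparisons
are with the strengthened form.

\begin{definition}[Deviations and rate functions]\label{def:rate}
For $k\ge0$, $n\ge1$ and $x\ge0$ put
\begin{gather*}
   \Delta_k:=(C_k-\ell)_+,\qquad D_k:=\max_{j\le k}\Delta_j,\qquad
   d_n:=D_n-D_{n-1},\\
   I_k(x):=\bigl(\Psi^{(k)}\bigr)^\star(x),\qquad
   H_k:=\max_{j\le k}I_j(\Delta_j),
\end{gather*}
where $f^\star(x):=\sup_{s\in\Sc}\{sx-f(s)\}$.
\end{definition}

Each $I_k$ is convex and nondecreasing with $I_k(0)=0$, so that
\begin{equation}\label{eq:star}
   I_k(\theta x)\le\theta I_k(x)\qquad(0\le\theta\le1).
\end{equation}
By \eqref{eq:norm}, $I_k\ge I_{k+1}$. Note also that $d_k>0$ implies
$D_k=C_k-\ell$.

\section{The chain principle}
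\label{sec:chain}

We first describe the worst single bet and then state the theorem. The last two
subsections identify the cases in which \eqref{eq:forre} is already exact, and
show why its proof cannot give more in the others.

\subsection{One step}

\begin{lemma}[A lottery]\label{lem:lottery}
Let $x,a\in[0,\infty)$ and $\eps>0$. There is $M>0$ such that the random
variable $Y$ equal to $x$ with probability $e^{-a-\eps}$, and to $-M$ otherwise,
satisfies
\[
   \E[Y]\le0\qquad\text{and}\qquad
   \log\E[e^{sY}]\le(sx-a)_+\quad\text{for all }s\ge0 .
\]
\end{lemma}

We use $Y$ as the deficit $c_n-L_n$. The bet then falls short of its certified
drift by exactly $x$ with probability nearly $e^{-a}$, and otherwise wins a
large amount.

\subsection{The exact worst case}

\begin{definition}[Chain exponent]\label{def:chain}
A \emph{chain} up to $t\in\N$ is a sequence of integers $0=k_0<k_1<\dots<k_m=t$.
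Its \emph{links} are the pairs $(k_{i-1},k_i)$. Put $J_0:=0$ and
\begin{equation}\label{eq:J}
   J_t:=\max_{\text{chains}}\ \sum_{i=1}^m I_{k_i}\bigl(D_{k_i}-D_{k_{i-1}}\bigr)
   \ =\ \max_{0\le j<t}\bigl\{J_j+I_t(D_t-D_j)\bigr\} .
\end{equation}
The sequence $(J_t)$ is nondecreasing, and $J_\infty\in[0,\infty]$ is its limit.
\end{definition}

The second expression comes from separating the last link. Chains with one link
show that $J_t\ge H_t\ge I_t(\Delta_t)$.

\begin{theorem}[Chain principle]\label{thm:chain}
Let $t\in\N\cup\{\infty\}$.
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item \emph{(Upper bound.)} Every betting sequence in $\Bc$ satisfies
      $\bar\gamma_t(\alpha)\le e^{-J_t}$.
\item \emph{(Exactness.)} One has
      \[
         \sup_{\Bc}\ \bar\gamma_t(\alpha)\ =\ e^{-J_t} .
      \]
      The supremum is unchanged if the certificates are required to be
      deterministic and the $E_n$ to be independent under $\Prob_1$, each taking
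      at most two values.
\item \emph{(Rejection time.)} Let $t<\infty$ and $\delta\in(0,1)$. Then
      $\Prob_1(\tau_\alpha\le t)\ge1-\delta$ holds throughout $\Bc$ if and only
      if
      \[
         t\ \ge\ T_\delta:=\inf\bigl\{k\in\N:\ J_k\ge\log\tfrac1\delta\bigr\}.
      \]
\item \emph{(Random clocks and events.)} Let $t<\infty$, and take any betting
      sequence with certificates, not necessarily in $\Bc$. Let
      $\nu_1\le\dots\le\nu_t$ be finite stopping times and $G$ an event such
      that, for all $k\le t$ and $s\in\Sc$,
      \[
         \sum_{n\le\nu_k}c_n\ge C_k\quad\text{and}\quad
         \sum_{n\le\nu_k}\psi_n(s)\le\Psi^{(k)}(s)\qquad\text{a.s.\ on }G .
      \]
      Then $\Prob_1(G\cap\{\tau_\alpha>\nu_t\})\le e^{-J_t}$.
\end{enumerate}
\end{theorem}

\begin{example}[A constant bound becomes geometric]\label{ex:geom}
Let $s_{\max}=\infty$, $C_k=\ell+4^k$ and $\Psi^{(k)}(s)=16^ks^2/2$ for $k\ge1$.
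Then \eqref{eq:forre} gives $e^{-1/2}$ at every horizon. In \eqref{eq:J}, the
link $(0,1)$ contributes $\frac12$, a link $(k-1,k)$ with $k\ge2$ contributes
$\frac9{32}$, and no link contributes more than $\frac12$. The finest chain is
therefore optimal, and
\[
   \sup_{\Bc}\bar\gamma_t(\alpha)=\exp\bigl(-\tfrac12-\tfrac9{32}(t-1)\bigr).
\]
\end{example}

\begin{remark}[Comparison of the rejection times]\label{rem:times}
The horizon certified in \cite[Thm.~3.2(e)]{For26a} is the first
$k=T_{s,\delta}$ with $s(C_k-\ell)-\Psi^{(k)}(s)\ge\log\frac1\delta$. At such a
time $J_k\ge I_k(\Delta_k)\ge\log\frac1\delta$, so $T_\delta\le T_{s,\delta}$ for
every tilt $s$. In Example~\ref{ex:geom} with $\delta=0.05$, every
$T_{s,\delta}$ is infinite and $T_\delta=10$.
\end{remark}

The sequences in Theorem~\ref{thm:chain}(b) depend on the horizon. One sequence
can serve for all horizons, at the cost of a logarithmic term in the exponent.

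\begin{proposition}[One sequence for all horizons]\label{prp:single}
If $C_1\le\ell$, there is a betting sequence in $\Bc$ with
\[
   \bar\gamma_t(\alpha)\ \ge\ \frac{e^{-J_t-2}}{(J_t+2)^2}
   \qquad\text{for every }t\in\N\text{ with }J_t<\infty .
\]
\end{proposition}

\subsection{Fixed horizons and the homogeneous case}

\begin{corollary}[Where the master inequality is exact]\label{cor:homog}
Let $t\in\N$.
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item For every aggregate, $\sup_{\Bc}\gamma_t(\alpha)=e^{-I_t(\Delta_t)}$.
\item If $C_k=kc$ with $c>0$ and $\Psi^{(k)}=k\psi$ for all $k$, then
      $J_t=I_t(\Delta_t)=t\,\psi^\star(\Delta_t/t)$.
\end{enumerate}
\end{corollary}

\subsection{Negative moments do not suffice}

In \cite{For26a}, inequality \eqref{eq:forre} is deduced from the bounds
\begin{equation}\label{eq:negmom}
   \E_{\Prob_1}[W_k^{-s}]\le\exp\bigl(-sC_k+\Psi^{(k)}(s)\bigr)
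   \qquad(k\in\N,\ s\in\Sc).
\end{equation}
No argument that uses only these bounds can go beyond $H_t$.

\begin{proposition}[The limit of the moment method]\label{prp:moments}
For every $\eps>0$ there is a betting sequence that satisfies \eqref{eq:negmom}
and has $\bar\gamma_t(\alpha)\ge e^{-H_t-\eps}$ for all $t\in\N$.
\end{proposition}

\section{The ladder: majorants of a prescribed shape}
\label{sec:ladder}

Each concrete tail hypothesis of \cite[\S4]{For26a}, called a \emph{rung} there,
prescribes how $\psi_n(s)$ depends on $s$. This is more information than
\eqref{eq:agg} retains. The next hypothesis isolates the part of it that we use.

\begin{hypothesis}[Convex increments and monotone slack]\label{hyp:shape}
The aggregate has the form $\Psi^{(k)}=\sum_{n\le k}\bar\psi_n$, with
deterministic convex $\bar\psi_n:\Sc\to[0,\infty)$ and $\bar\psi_n(0)=0$. We then
write $\Bc^{\uparrow}$ for the members of $\Bc$ whose certificates can be chosen
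so that the \emph{slack}
\[
   Z_k(s):=\Psi^{(k)}(s)-\sum_{n\le k}\psi_n(s)
\]
satisfies $Z_k(s')\le Z_k(s)$ a.s., for all $k\in\N$ and all $s'\le s$ in $\Sc$.
\end{hypothesis}

The slack is zero when $\psi_n=\bar\psi_n$. It is also monotone in the following
situation. Let $g_1,\dots,g_r:\Sc\to[0,\infty)$ be convex \emph{shapes} vanishing
at $0$, and let $\psi_n=\sum_jv_{n,j}\,g_j$ with predictable weights
$v_{n,j}\ge0$. Suppose that $\sum_{n\le k}v_{n,j}\le V_{k,j}$ a.s., for constants
$V_{k,j}$ nondecreasing in $k$, and take $\Psi^{(k)}=\sum_jV_{k,j}\,g_j$. Then
$Z_k$ is a nonnegative combination of the nondecreasing functions $g_j$.
Table~\ref{tab:ladder} lists the rungs of this form. We say that a function $f$
on $\Sc$ has \emph{order} $p>1$ if $f(s)/s^p$ is nondecreasing on $(0,s_{\max})$.

\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lllc@{}}
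\toprule
Rung & Tail hypothesis & Shapes & Order\\
\midrule
$1$ & a negative moment & $s$ & ---\\
$2$ & crash tail and $p$-th moment, $1<p\le2$ & $s^p$, $\ s^2/(1-bs)$ & $p$\\
$2'$ & crash tail and $L\log L$ moment & $s$, $\ s^2$, $\ s^2/(1-bs)$ & ---\\
$2''$ & crash tail and second moment & $s^2$, $\ s^3/(1-bs)$ & $2$\\
$3$ & floor and variance & $e^{bs}-bs-1$ & $2$\\
$3'$ & Bernstein moments & $s^2/(1-bs)$ & $2$\\
$4$, $4'$, $5a$ & sub-Gaussian, tilted variance, range & $s^2$ & $2$\\
\bottomrule
\end{tabular}
\caption{Shapes of the majorants in \cite{For26a}, each on its own range of
tilts. The scale $b$ is common to all steps. Rungs $5b$ and $6$, with
deterministic parameters, fall under the case of zero slack.}
\label{tab:ladder}
\end{table}

\begin{theorem}[Exact worst case with monotone slack]\label{thm:shape}
Assume Hypothesis~\ref{hyp:shape}. For $t\in\N$ put
\begin{equation}\label{eq:K}
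   K_t:=\sup\Bigl\{\sum_{n\le t}\bigl(s_nd_n-\bar\psi_n(s_n)\bigr):\
      s_{\max}>s_1\ge s_2\ge\dots\ge s_t\ge0\Bigr\},
\end{equation}
and let $K_\infty$ be the limit of this nondecreasing sequence.
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item \emph{(Exactness.)} For every $t\in\N\cup\{\infty\}$,
      $\ \sup_{\Bc^\uparrow}\bar\gamma_t(\alpha)=e^{-K_t}$. The supremum is
      unchanged if one requires $\psi_n=\bar\psi_n$, $c_n=C_n-C_{n-1}$ and
      independence of the $E_n$ under $\Prob_1$.
\item \emph{(One shape.)} Let $\Psi^{(k)}=V_k\,g$ with $0=V_0<V_1<\cdots$, and let
      $t\in\N$. If $\widehat D_t$ is the least concave majorant on $[0,V_t]$ of
      the points $(V_k,D_k)$, $0\le k\le t$, then
      \[
         K_t=\int_0^{V_t}g^\star\bigl(\widehat D_t'(v)\bigr)\,dv .
      \]
\end{enumerate}
\end{theorem}

In part (b) the exponent of \eqref{eq:forre} is $V_t\,g^\star(\Delta_t/V_t)$,
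which is the same integral along a straight line. The ratio $J_t/H_t$ can be
arbitrarily large, but the further gain from knowing the shape is bounded.

\begin{proposition}[What the shape is worth]\label{prp:compare}
Assume Hypothesis~\ref{hyp:shape} and let $t\le\infty$. Then $J_t\le K_t$.
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item If every $\bar\psi_n$ has order $p>1$, then
      $K_t\le\bigl(p\log\frac p{p-1}\bigr)J_t$.
\item If $s_{\max}=\infty$ and $\Psi^{(k)}(s)=V_ks^2/2$, then
      \[
         K_t\le\frac{J_t}{2\kappa_0},\qquad
         \kappa_0:=\max_{0<r<1}\frac{(1-r)^2}{\log(1/r)}=0.4072\ldots,
      \]
      and the constant $\frac1{2\kappa_0}=1.227\ldots$ is best possible.
\end{enumerate}
\end{proposition}

\section{Power one}
\label{sec:power}

By Theorem~\ref{thm:chain}, all members of $\Bc$ have power one at level $\alpha$
if and only if $J_\infty=\infty$. To make this explicit, we group the times by
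the size of the deviation. For $m\in\mathbb Z$ and $t\le\infty$ let
\[
   h_m(t):=\sup\bigl\{I_k(D_k):\ k\in\N,\ k\le t,\ 2^m\le D_k<2^{m+1}\bigr\},
   \qquad\sup\emptyset:=0 .
\]
If $j\le k$ and $\Delta_j=D_k$, then $I_k(\Delta_k)\le I_k(D_k)\le I_j(\Delta_j)$.
Hence $H_t=\sup_mh_m(t)$ for finite $t$.

\begin{theorem}[Series test]\label{thm:series}
Suppose that every $\Psi^{(k)}$ has order $p>1$, and put $q=\frac p{p-1}$. Then,
for all $t\le\infty$,
\[
   2^{-q-1}\sum_{m\in\mathbb Z}h_m(t)\ \le\ J_t\ \le\ 2\sum_{m\in\mathbb Z}h_m(t).
\]
In particular, all members of $\Bc$ have power one at level $\alpha$ if and only
if $\sum_mh_m(\infty)=\infty$.
\end{theorem}

Thus \eqref{eq:forre} proves power one when the terms of the series are
unbounded, whereas it is necessary and sufficient that their sum diverges.

\begin{corollary}[Sub-Gaussian lower tails]\label{cor:gauss}
Let $s_{\max}=\infty$ and $\Psi^{(k)}(s)=V_ks^2/2$ with $0<V_1\le V_2\le\cdots$.
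\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item All members of $\Bc$ have power one at level $\alpha$ if and only if
      \[
         \sum_{n\ge1}\frac{D_n^2-D_{n-1}^2}{V_n}=\infty .
      \]
\item If $V_k=k\sigma^2$ and $C_k=\sum_{n\le k}\bar c_n$ with
      $\bar c_1\ge\bar c_2\ge\dots\ge0$, this condition is equivalent, for each
      $\alpha$, to $\sum_n\bar c_n^{\,2}=\infty$.
\end{enumerate}
The same statements hold with $\Bc^\uparrow$ in place of $\Bc$.
\end{corollary}

For example, $\bar c_n=(n\log(n+1))^{-1/2}$ forces power one at every level,
although the right-hand side of \eqref{eq:forre} tends to $1$.

\section{The price of a fading drift}
\label{sec:fading}

Consider the bet $E_n=\exp(\sigma X_n-\sigma^2/2)$ against independent standard
normal observations. If the alternative shifts their means to $\mu_n$, one may
take $c_n=\sigma\mu_n-\sigma^2/2$ and $\psi_n(s)=\sigma^2s^2/2$. A waning effect
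then gives a concave $C_k$, while $\Psi^{(k)}$ remains linear in $k$. For power
laws all three exponents can be computed.

\begin{proposition}[Power-law drifts]\label{prp:fading}
Let $s_{\max}=\infty$, $\Psi^{(k)}(s)=k\sigma^2s^2/2$ and $C_k=ck^\beta$, with
$c,\sigma>0$, and put $\rho=c^2/(2\sigma^2)$. Let $t\to\infty$ with $\alpha$ fixed.
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item If $\frac12<\beta<1$, then
      \[
         H_t\sim\rho\,t^{2\beta-1},\qquad
         J_t\sim\kappa(\eta)\,\rho\,t^{2\beta-1},\qquad
         K_t\sim\frac{\beta^2}{2\beta-1}\,\rho\,t^{2\beta-1},
      \]
      where $\eta:=2-\frac1\beta$ and
      $\kappa(\eta):=\sup_{0<r<1}\frac{(1-r)^2}{1-r^\eta}>1$.
\item If $\beta=\frac12$, then
      \[
         H_t\uparrow\rho,\qquad J_t\sim\frac{\kappa_0}2\,\rho\log t,\qquad
         K_t\sim\frac14\,\rho\log t .
      \]
\end{enumerate}
\end{proposition}

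\begin{remark}[Reading the critical case]\label{rem:critical}
For $\beta=\frac12$ and $\delta<e^{-\rho}$, inequality \eqref{eq:forre} certifies
power $1-\delta$ at no horizon. The true worst-case error over $\Bc$ is
$t^{-\kappa_0\rho/2+o(1)}$, and the least horizon that can be certified is
$T_\delta=\delta^{-2/(\kappa_0\rho)+o(1)}$ as $\delta\downarrow0$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\begin{remark}[Three levels of information]\label{rem:levels}
The worst-case sequential error is $e^{-H_t}$ if one knows only the moment
bounds \eqref{eq:negmom}, it is $e^{-J_t}$ if one knows the aggregate, and it is
$e^{-K_t}$ if the slack is also known to be monotone. The last two differ because
a link $(j,k)$ in \eqref{eq:J} is charged the whole of $\Psi^{(k)}$, whereas
\eqref{eq:K} charges a block of steps only $\Psi^{(k)}-\Psi^{(j)}$.
Lemma~\ref{lem:lottery} explains why the larger charge is right for $\Bc$. The
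majorant $(sx-a)_+$ vanishes for $s\le a/x$, so an early bet can use its entire
allowance at a large tilt and none at the smaller tilts that matter later.
\end{remark}

\begin{remark}[What exactness does and does not mean]\label{rem:limits}
Our suprema range over testing problems as well as bets, as the hypotheses of
\eqref{eq:forre} do. For a particular pair $(\Prob_0,\Prob_1)$ the error may be
smaller. The near-extremal bets also have very large payoffs, which
\eqref{eq:cert} permits. For the sub-Gaussian rung, whose hypothesis is the
majorant itself, Theorem~\ref{thm:shape} is therefore exact. For rungs that
restrict the winning side too, through a variance or a range, the upper bounds
hold, but we do not claim that they are the worst case over those smaller
classes. Finally, our results concern the rejection time; they leave the
time-uniform lower bound on the current wealth in \cite[Thm.~3.2(d)]{For26a}
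unchanged.
\end{remark}

\appendix

\section{Deferred proofs}
\label{app:proofs}

We follow the order of the main text, with three auxiliary lemmas placed just
before the proof of Theorem~\ref{thm:chain}.

\subsection{The lottery}

\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
If $x=0$, then $Y\le0$ and any $M$ will do. Otherwise put $s_0=(a+\eps/2)/x>0$
and choose $M$ with $e^{-s_0M}\le1-e^{-\eps/2}$. The function
$\phi(s)=\E[e^{sY}]$ satisfies
\[
   \phi(s_0)\le e^{-\eps/2}+e^{-s_0M}\le1=\phi(0).
\]
Jensen's inequality gives $\E[Y]\le0$, and convexity gives $\phi\le1$ on
$[0,s_0]$. For $s\ge s_0$, the bound $Y\le x$ gives
$\phi(s)\le e^{(s-s_0)x}\phi(s_0)\le e^{sx-a}$.
\end{proof}

\subsection{Three auxiliary lemmas}

For a betting sequence with certificates write
\[
   Y_n:=c_n-L_n,\qquad S_k:=\sum_{n\le k}Y_n=\sum_{n\le k}c_n-\log W_k .
\]
These variables are a.s.\ finite. Indeed $E_n<\infty$ holds $\Prob_0$-a.s., hence
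$\Prob_1$-a.s., and the first inequality of \eqref{eq:cert} forces $E_n>0$ a.s.

\begin{lemma}[Predictable tilts]\label{lem:tilt}
Let $(\theta_n)$ be predictable with values in a finite subset of $\Sc$. Then,
for every $u\in\R$,
\[
   \Prob_1\Bigl(\exists\,k\ge0:\
      \sum_{n\le k}\bigl(\theta_nY_n-\psi_n(\theta_n)\bigr)\ge u\Bigr)\le e^{-u}.
\]
\end{lemma}

\begin{proof}
Applying \eqref{eq:cert} on each of the finitely many events
$\{\theta_n=s\}\in\Fc_{n-1}$ gives
$\E_{\Prob_1}[e^{\theta_nY_n-\psi_n(\theta_n)}\mid\Fc_{n-1}]\le1$; the integrand
is $0$ where $\psi_n(\theta_n)=\infty$. The running product of these factors is a
nonnegative supermartingale starting at $1$, and Theorem~\ref{thm:ville} applies.
\end{proof}

The next lemma allows us to construct examples under $\Prob_1$ alone.

\begin{lemma}[Supplying a null]\label{lem:null}
Let $(X_n)_{n\in\N}$ be a process with values in a countable set $\Xc$, and let
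$f_n:\Xc^n\to\R$. There is a testing problem whose filtration is generated by a
process with the law of $(X_n)$ under $\Prob_1$, and a betting sequence in it
with $L_n=f_n(X_1,\dots,X_n)$ a.s.
\end{lemma}

\begin{proof}
Adjoin a point $\dagger$ to $\Xc$. Take $\Omega=(\Xc\cup\{\dagger\})^\N$ with the
coordinate filtration, and let $\Prob_1$ be the law of $(X_n)$. Call a finite
history \emph{possible} if its $\Prob_1$-probability is positive. Put
$E_n=e^{f_n}$ on possible histories of length $n$, and $E_n=0$ on the others.

Define $\Prob_0$ by its transitions. After a possible history $w$ of length
$n-1$, the next symbol is $x\in\Xc$ with probability
$\Prob_1(x\mid w)\min\{1,e^{-f_n(w,x)}\}$, and $\dagger$ with the remaining
probability. After any other history it is $\dagger$. Then
$\E_{\Prob_0}[E_n\mid\Fc_{n-1}]\le1$. Every possible history has positive
$\Prob_0$-probability, so $\Prob_1\ll\Prob_0$ on each $\Fc_n$.
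\end{proof}

\begin{lemma}[Independent lotteries]\label{lem:plan}
Let $x_n,a_n\in[0,\infty)$, $n\in\N$, satisfy
\begin{equation}\label{eq:budget}
   \sum_{n\le k}(sx_n-a_n)_+\le\Psi^{(k)}(s)\qquad(k\in\N,\ s\in\Sc),
\end{equation}
and let $\eps>0$. There is a member of $\Bc$ with independent, at most two-valued
bets and certificates $c_n=C_n-C_{n-1}$, $\psi_n(s)=(sx_n-a_n)_+$, such that
\[
   \Prob_1\Bigl(\log W_k=C_k-\sum_{n\le k}x_n\ \text{ for all }k\Bigr)
   \ \ge\ \exp\Bigl(-\sum_na_n-\eps\Bigr).
\]
If also $\sum_{n\le k}x_n\ge D_k$ for all finite $k\le t$, then
$\bar\gamma_t(\alpha)\ge\exp(-\sum_na_n-\eps)$.
\end{lemma}

\begin{proof}
Take independent $Y_n$, with $Y_n=0$ if $x_n=0$ and with $Y_n$ the lottery of
Lemma~\ref{lem:lottery} for $(x_n,a_n,\eps2^{-n})$ otherwise. Put $L_n=c_n-Y_n$
and apply Lemma~\ref{lem:null} with $X_n=Y_n$. Lemma~\ref{lem:lottery} gives
\eqref{eq:cert}, and \eqref{eq:budget} gives \eqref{eq:agg}. The displayed event
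is $\{Y_n=x_n\text{ for all }n\}$, and its probability is at least
$\prod_ne^{-a_n-\eps2^{-n}}$. The last claim holds because $C_k-D_k\le\ell$.
\end{proof}

\subsection{The chain principle}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Steps 1 and 2 prove (d) and (a). Steps 3 and 4 prove (b). Part (c) is immediate
from (b), because $(J_k)$ is nondecreasing.

\smallskip
\emph{Step 1: the tilts may be taken decreasing.}
Let $t<\infty$. We may assume $J_t>0$, and we fix $u\in(0,J_t)$. By \eqref{eq:J}
there are integers $0=k_0<\dots<k_m\le t$ and tilts $s_1,\dots,s_m\in\Sc$ with
\[
   U:=\sum_{i=1}^m\Bigl(s_i\,(D_{k_i}-D_{k_{i-1}})-\Psi^{(k_i)}(s_i)\Bigr)>u .
\]
Among all such choices take one with $m$ minimal and, subject to that, with
$\sum_ik_i$ minimal. Then $m\ge1$ and every $\Psi^{(k_i)}(s_i)$ is finite.
Minimality has three consequences.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
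\item $D_{k_i}>D_{k_{i-1}}$ for all $i$. Otherwise deleting $(k_i,s_i)$ would
      change $U$ by $\Psi^{(k_i)}(s_i)\ge0$.
\item $d_{k_i}>0$, and hence $D_{k_i}=C_{k_i}-\ell$, for all $i$. Otherwise
      $k_i-1>k_{i-1}$ by (i), and by \eqref{eq:norm} we could replace $k_i$ by
      $k_i-1$ without decreasing $U$.
\item $s_1>\dots>s_m$. If $s_i\le s_{i+1}$, deleting $(k_i,s_i)$ would change $U$
      by
      \[
         (s_{i+1}-s_i)(D_{k_i}-D_{k_{i-1}})+\Psi^{(k_i)}(s_i)\ \ge\ 0 .
      \]
\end{enumerate}

\emph{Step 2: summation by parts.}
Put $\nu_0=0$ and $s_{m+1}=0$. Let $\theta_n=s_i$ for
$\nu_{k_{i-1}}<n\le\nu_{k_i}$, and $\theta_n=0$ for $n>\nu_{k_m}$. This sequence
is predictable. Almost surely on $G\cap\{\tau_\alpha>\nu_t\}$ we have
$S_{\nu_{k_i}}\ge C_{k_i}-\ell=D_{k_i}$ for all $i$, by (ii). Hence, by (iii),
\[
   \sum_{n\le\nu_{k_m}}\theta_nY_n=\sum_{i=1}^m(s_i-s_{i+1})S_{\nu_{k_i}}
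   \ \ge\ \sum_{i=1}^m(s_i-s_{i+1})D_{k_i}
   =\sum_{i=1}^ms_i(D_{k_i}-D_{k_{i-1}}).
\]
Since the majorants are nonnegative, we also have, a.s.\ on $G$,
\[
   \sum_{n\le\nu_{k_m}}\psi_n(\theta_n)\ \le\
   \sum_{i=1}^m\ \sum_{n\le\nu_{k_i}}\psi_n(s_i)\ \le\
   \sum_{i=1}^m\Psi^{(k_i)}(s_i).
\]
Subtracting, $\sum_{n\le\nu_{k_m}}(\theta_nY_n-\psi_n(\theta_n))\ge U>u$ a.s.\ on
$G\cap\{\tau_\alpha>\nu_t\}$. By Lemma~\ref{lem:tilt} this event has probability
at most $e^{-u}$. Letting $u\uparrow J_t$ proves (d). The choice $\nu_k=k$,
$G=\Omega$ gives (a) for finite $t$, and $t=\infty$ follows by taking limits.

\smallskip
\emph{Step 3: the lower bound at a finite horizon.}
Lemma~\ref{lem:plan} with $x_n=a_n=0$ shows that $\Bc$ is nonempty, and it
settles the case $D_t=0$, where $J_t=0$. If $J_t=\infty$, then (b) follows from
(a). So let $D_t>0$ and $J_t<\infty$.

Let $F$ be the least concave function on $[0,D_t]$ with $F(D_k)\ge J_k$ for
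$0\le k\le t$. It is piecewise linear, and each vertex of its graph, including
the two ends, is one of the points $(D_j,J_j)$. Since $J_k=0$ whenever $D_k=0$,
we have $F(0)=0$. Since $(J_k)$ is nondecreasing, $F\le J_t=F(D_t)$, and so the
concave function $F$ is nondecreasing. Put
\[
   x_n:=d_n,\qquad a_n:=F(D_n)-F(D_{n-1})\ge0\qquad(n\le t),
\]
and $x_n=a_n=0$ for $n>t$. Then $\sum_na_n=J_t$ and $\sum_{n\le k}x_n=D_k$ for
$k\le t$. By Lemma~\ref{lem:plan} it remains to verify \eqref{eq:budget}, and by
\eqref{eq:norm} it suffices to do so for $k\le t$.

Fix $k\le t$ and $s\in\Sc$. Since $sx_n-a_n=\int_{D_{n-1}}^{D_n}(s-F'(y))\,dy$,
\[
   \sum_{n\le k}(sx_n-a_n)_+\ \le\ \int_0^{D_k}\bigl(s-F'(y)\bigr)_+\,dy .
\]
If the integral vanishes, we are done. Otherwise, since $F'$ is a nonincreasing
step function, there is a vertex $(D_j,J_j)$ with $D_j<D_k$ such that $F'\ge s$
to its left and $F'<s$ to its right. Then $j<k$, and the integral equals
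\begin{align*}
   s(D_k-D_j)-\bigl(F(D_k)-J_j\bigr)
   &\ \le\ s(D_k-D_j)-(J_k-J_j)\\
   &\ \le\ s(D_k-D_j)-I_k(D_k-D_j)\ \le\ \Psi^{(k)}(s).
\end{align*}
The three inequalities use $F(D_k)\ge J_k$, the recursion \eqref{eq:J}, and the
definition of $I_k$, in that order. This proves \eqref{eq:budget}. Letting
$\eps\downarrow0$ in Lemma~\ref{lem:plan} gives (b).

\smallskip
\emph{Step 4: the infinite horizon.}
We may assume $J_\infty<\infty$. Let $a_n^{(t)}\in[0,J_\infty]$ be the numbers of
Step~3 for the horizon $t$. Along a diagonal subsequence, $a_n^{(t)}\to a_n$ for
every $n$, and $\sum_na_n\le J_\infty$ by Fatou's lemma. For fixed $k$ and $s$,
inequality \eqref{eq:budget} holds for $(d_n,a_n^{(t)})$ whenever $t\ge k$, so it
holds for $(d_n,a_n)$. Now apply Lemma~\ref{lem:plan} with $x_n=d_n$ and
$t=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:single}]
Here $d_1=0$ and $J_1=0$. For $j\in\N$ let
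$t_j=\sup\{t\in\N:J_t\le j\}\in\N\cup\{\infty\}$, so that $J_{t_j}\le j$. The
construction above, with horizon $t_j$ and $\eps=1$, gives a sequence with
$Y_1=0$, $\psi_1=0$ and $\bar\gamma_{t_j}(\alpha)\ge e^{-j-1}$.

Let the first observation equal $j$ with probability $\frac1{j(j+1)}$, put
$L_1=C_1$, and from step $2$ on follow the $j$-th sequence. Its certificates are
predictable and satisfy \eqref{eq:agg} for each value of $j$, so
Lemma~\ref{lem:null} yields a member of $\Bc$. Given $t$ with $J_t<\infty$, take
$j=\lfloor J_t\rfloor+1$. Then $t\le t_j$, and
\[
   \bar\gamma_t(\alpha)\ge\frac{e^{-j-1}}{j(j+1)}
   \ge\frac{e^{-J_t-2}}{(J_t+2)^2}.\qedhere
\]
\end{proof}

\subsection{Fixed horizons and negative moments}

\begin{proof}[Proof of Corollary~\ref{cor:homog}]
(a) The upper bound is \eqref{eq:forre}, so we may assume
$I_t(\Delta_t)<\infty$. Take $x_t=\Delta_t$, $a_t=I_t(\Delta_t)$, and
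$x_n=a_n=0$ for $n\ne t$. The definition of $I_t$ and \eqref{eq:norm} give
\eqref{eq:budget}. By Lemma~\ref{lem:plan}, $\log W_t=C_t-\Delta_t\le\ell$ with
probability at least $e^{-a_t-\eps}$.

(b) Here $D_k=\Delta_k$ and $I_k(x)=k\psi^\star(x/k)$, and we may assume $D_t>0$.
When $D_k>0$,
\[
   \frac{I_k(D_k)}{D_k}=\frac{\psi^\star(c-\ell/k)}{c-\ell/k},
\]
which is nondecreasing in $k$ by \eqref{eq:star} for $I_1=\psi^\star$. Using
\eqref{eq:star} again, a link $(j,k)$ with $k\le t$ contributes at most
$(D_k-D_j)\,I_t(D_t)/D_t$. Summing along a chain gives $J_t\le I_t(D_t)$. The
reverse inequality always holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:moments}]
Take events $A_1\supseteq A_2\supseteq\cdots$ with
$\Prob_1(A_k)=e^{-H_k-\eps}$. Let $M_k$ be given by Lemma~\ref{lem:lottery} for
$(\Delta_k,H_k,\eps)$, or $M_k=0$ if $H_k=\infty$. Put $\log W_k=C_k-\Delta_k$ on
$A_k$ and $\log W_k=C_k+M_k$ off $A_k$. By Lemma~\ref{lem:null}, with
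$X_k=\mathbf 1_{A_k}$, this is the wealth of a betting sequence. For $s\in\Sc$,
\[
   \log\E_{\Prob_1}\bigl[e^{s(C_k-\log W_k)}\bigr]\le(s\Delta_k-H_k)_+
   \le\Psi^{(k)}(s),
\]
because $H_k\ge I_k(\Delta_k)$. This is \eqref{eq:negmom}. Finally,
$A_t\subseteq\{\tau_\alpha>t\}$.
\end{proof}

\subsection{The ladder}

Under Hypothesis~\ref{hyp:shape} each $\bar\psi_n$ is nondecreasing and
continuous on $\Sc$, being finite, convex, nonnegative and zero at the origin.

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
\emph{(a), upper bound.} Let $t<\infty$, fix $s_1\ge\dots\ge s_t$ in $\Sc$, and
put $s_{t+1}=0$. For $n=t,t-1,\dots,1$ in turn, replace $s_n$ by $s_{n+1}$ if
$d_n=0$. The tilts remain nonincreasing, and the sum in \eqref{eq:K} does not
decrease. Afterwards $s_k>s_{k+1}$ only if $D_k=C_k-\ell$. Hence, a.s.\ on
$\{\tau_\alpha>t\}$,
\[
   \sum_{n\le t}s_nY_n=\sum_{k\le t}(s_k-s_{k+1})S_k
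   \ge\sum_{k\le t}(s_k-s_{k+1})D_k=\sum_{n\le t}s_nd_n .
\]
Since $Z_0=0$ and $Z_t(0)=0$, monotonicity of the slack gives, a.s.,
\[
   \sum_{n\le t}\bigl(\bar\psi_n(s_n)-\psi_n(s_n)\bigr)
   =\sum_{k\le t}\bigl(Z_k(s_k)-Z_k(s_{k+1})\bigr)\ge0 .
\]
Apply Lemma~\ref{lem:tilt} with $u=\sum_{n\le t}(s_nd_n-\bar\psi_n(s_n))$ and
optimise over the tilts. The case $t=\infty$ follows by taking limits.

\smallskip
\emph{(a), lower bound.} Let $t<\infty$ and $K_t<\infty$. The set
\[
   A:=\Bigl\{x\in[0,\infty)^t:\ \sum_{n\le k}x_n\ge D_k\ \ (k\le t),\quad
      \sum_{n\le t}x_n=D_t\Bigr\}
\]
is compact and convex, and contains $(d_n)_{n\le t}$. On $A\times\Sc^t$ put
$f(x,s)=\sum_n(s_nx_n-\bar\psi_n(s_n))$. Given $s\in\Sc^t$, let $i(n)\le n$ be an
index at which $\tilde s_n:=\min_{i\le n}s_i$ is attained, and put
$x_i=\sum_{n:\,i(n)=i}d_n$. This only moves mass to earlier indices, so $x\in A$.
Since $\tilde s$ is nonincreasing and $\tilde s_n\le s_n$,
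\[
   f(x,s)=\sum_{n\le t}\bigl(\tilde s_nd_n-\bar\psi_n(s_n)\bigr)
   \le\sum_{n\le t}\bigl(\tilde s_nd_n-\bar\psi_n(\tilde s_n)\bigr)\le K_t .
\]
Thus $\sup_s\min_xf\le K_t$. By Theorem~\ref{thm:sion} there is $x^{(t)}\in A$
with
\[
   \sum_{n\le t}\bar\psi_n^\star\bigl(x_n^{(t)}\bigr)=\sup_sf(x^{(t)},s)\le K_t .
\]
Extend $x=x^{(t)}$ by zeros and put $a_n=\bar\psi_n^\star(x_n)$. Then
$(sx_n-a_n)_+\le\bar\psi_n(s)$, so Lemma~\ref{lem:plan} applies. The sequence it
provides also admits the majorants $\psi_n=\bar\psi_n$, so it lies in
$\Bc^\uparrow$, and it has $\bar\gamma_t(\alpha)\ge e^{-K_t-\eps}$.

If $K_\infty<\infty$, then $x_n^{(t)}\le(K_\infty+\bar\psi_n(s))/s$ for any fixed
$s\in(0,s_{\max})$. A diagonal subsequence therefore converges to some $(x_n)$
with $\sum_{n\le k}x_n\ge D_k$ for all $k$. Lower semicontinuity of
$\bar\psi_n^\star$ and Fatou's lemma give
$\sum_n\bar\psi_n^\star(x_n)\le K_\infty$, and we conclude as before.

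\smallskip
\emph{(b)} Put $x_n=\widehat D_t(V_n)-\widehat D_t(V_{n-1})$ and
$v_n=V_n-V_{n-1}$. The partial sums of $(x_n)$ dominate $(D_k)$, so summation by
parts gives $\sum_ns_nd_n\le\sum_ns_nx_n$ for nonincreasing tilts. Hence
$K_t\le\sum_nv_n\,g^\star(x_n/v_n)$, which is the stated integral.

Conversely, let $0=k_0<\dots<k_m=t$ index the vertices of $\widehat D_t$, and let
$\mu_1>\dots>\mu_m\ge0$ be its slopes. Given a nonempty finite set
$T\subset\Sc$, let $u_i$ maximise $u\mu_i-g(u)$ over $u\in T$. Adding the
optimality inequalities for $i$ and $i+1$ gives
$(u_i-u_{i+1})(\mu_i-\mu_{i+1})\ge0$, so $u_i\ge u_{i+1}$. Taking $s_n=u_i$ for
$k_{i-1}<n\le k_i$ in \eqref{eq:K} yields
\[
   K_t\ge\sum_{i=1}^m(V_{k_i}-V_{k_{i-1}})\max_{u\in T}\{u\mu_i-g(u)\}.
\]
The supremum of the right-hand side over $T$ is the integral.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:compare}]
It suffices to treat finite $t$. Since $\Bc^\uparrow\subseteq\Bc$,
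Theorems~\ref{thm:chain} and~\ref{thm:shape} give $J_t\le K_t$. For the other
direction we round the tilts to a randomly shifted geometric grid, a device
familiar from randomised search \cite{KRT96}.

Fix nonincreasing tilts $(s_n)_{n\le t}$ and $r\in(0,1)$. Let $\lambda=1$ in case
(a), and let $\lambda>0$ be arbitrary and $p=2$ in case (b). In both cases
\begin{equation}\label{eq:scale}
   \bar\psi_n(\lambda r^ys_n)\le\lambda^pr^{py}\,\bar\psi_n(s_n)\qquad(y\ge0).
\end{equation}
Let $\xi$ be uniform on $[0,1]$. Let $u_n$ be the largest element of
$\{r^{j+\xi}:j\in\mathbb Z\}\cup\{0\}$ not exceeding $\lambda s_n$. Then $(u_n)$
is nonincreasing, and $u_n$ has the law of $\lambda r^\xi s_n$. The right
endpoints $k_i$ of the maximal blocks on which $(u_n)$ is constant form a chain.
For each $n$, the nonzero $u_{k_i}$ with $k_i\ge n$ are distinct grid points not
exceeding $u_n$. Therefore
\[
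   J_t\ \ge\ \sum_i\Bigl(u_{k_i}(D_{k_i}-D_{k_{i-1}})-\Psi^{(k_i)}(u_{k_i})\Bigr)
   \ \ge\ \sum_{n\le t}\Bigl(u_nd_n-\sum_{j\ge0}\bar\psi_n(r^ju_n)\Bigr).
\]
We now average over $\xi$. The mean of $u_n$ is
$\lambda s_n(1-r)/\log\frac1r$. The mean of the inner sum is
$\int_0^\infty\bar\psi_n(\lambda r^ys_n)\,dy$. By \eqref{eq:scale},
\[
   J_t\ \ge\ \frac1{\log(1/r)}\sum_{n\le t}
      \Bigl(\lambda(1-r)\,s_nd_n-\frac{\lambda^p}p\,\bar\psi_n(s_n)\Bigr).
\]
In case (a) take $r=1-\frac1p$. In case (b) take $\lambda=2(1-r)$, with $r$
attaining $\kappa_0$. Each choice makes the two coefficients equal, and the
supremum over $(s_n)$ gives the stated bound. The constant in (b) is best
possible by Proposition~\ref{prp:fading}(b), whose proof does not use the present
proposition.
\end{proof}

\subsection{Power one}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
By monotone convergence we may take $t<\infty$. Say that $k\le t$ has
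\emph{scale} $m$ if $2^m\le D_k<2^{m+1}$.

By \eqref{eq:star}, a link $(j,k)$ with $k$ of scale $m$ contributes at most
$2^{-m}(D_k-D_j)\,h_m(t)$. Along a chain, the increments $D_k-D_j$ of all such
links sum to less than $2^{m+1}$. Links with $D_k=0$ contribute nothing. This
proves the upper bound.

For the lower bound put $\lambda=2^{1-q}$. Since $p(q-1)=q$, the order assumption
gives $\Psi^{(k)}(\lambda s)\le2^{-q}\Psi^{(k)}(s)$, and so
\[
   I_k(x/2)\ \ge\ \sup_{s\in\Sc}\bigl\{\lambda sx/2-\Psi^{(k)}(\lambda s)\bigr\}
   \ \ge\ 2^{-q}I_k(x).
\]
For each scale $m$ that occurs, choose $k(m)$ of that scale attaining $h_m(t)$.
The $k(m)$ with $m$ even, together with $0$ and $t$, form a chain. The
predecessor $j$ of $k(m)$ in it has $D_j<2^{m-1}\le D_{k(m)}/2$, so the link
$(j,k(m))$ contributes at least $2^{-q}h_m(t)$. The same holds for odd $m$, and
averaging the two chains gives the lower bound. The last assertion follows from
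Theorem~\ref{thm:chain}(b) with $t=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
(a) Here $I_k(x)=x^2/(2V_k)$. Let $\Sigma=\sum_n(D_n^2-D_{n-1}^2)/(2V_n)$. For a
link $(j,k)$,
\[
   \frac{(D_k-D_j)^2}{2V_k}\le\frac{D_k^2-D_j^2}{2V_k}
   \le\sum_{j<n\le k}\frac{D_n^2-D_{n-1}^2}{2V_n},
\]
so $J_\infty\le\Sigma$. If $k$ is the first index of scale $m$, the terms of
$\Sigma$ with $n$ of that scale sum to at most
$4^{m+1}/(2V_k)\le4h_m(\infty)$. Theorem~\ref{thm:series} with $p=q=2$ then gives
$\Sigma\le32J_\infty$.

(b) By Tonelli's theorem,
$\sum_n(D_n^2-D_{n-1}^2)/n=\sum_nD_n^2/(n(n+1))$. Since $|D_n-C_n|\le\ell$, this
is finite if and only if $\sum_n(C_n/n)^2$ is finite. We have
$C_n/n\ge\bar c_n$, and so, by Theorem~\ref{thm:hardy},
\[
   \sum_n\bar c_n^{\,2}\ \le\ \sum_n(C_n/n)^2\ \le\ 4\sum_n\bar c_n^{\,2}.
\]
The statement for $\Bc^\uparrow$ follows from Theorem~\ref{thm:shape}(a) and
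Proposition~\ref{prp:compare}.
\end{proof}

\subsection{Fading drifts}

\begin{proof}[Proof of Proposition~\ref{prp:fading}]
Here $D_k=\Delta_k=(ck^\beta-\ell)_+$ and $I_k(x)=x^2/(2\sigma^2k)$. Thus
$I_k(\Delta_k)\le\rho k^{2\beta-1}$, with asymptotic equality, which gives the
claims about $H_t$.

\smallskip
\emph{Upper bounds for $J_t$.}
Put $\eta=2-\frac1\beta\in[0,1)$ and $B=c^{1/\beta}/(2\sigma^2)$. Consider a link
$(j,k)$ with $D_j<D_k$, and write $r=D_j/D_k$. Since $k\ge(D_k/c)^{1/\beta}$, the
link contributes at most $B(1-r)^2D_k^\eta$.

If $\eta>0$, this is at most $B\kappa(\eta)(D_k^\eta-D_j^\eta)$. The sum along a
chain telescopes, so
$J_t\le B\kappa(\eta)D_t^\eta\sim\kappa(\eta)\rho t^{2\beta-1}$.

If $\eta=0$, then $B=\rho$. At most one link of a chain has $D_j=0<D_k$, and it
contributes at most $\rho$. A link with $D_j>0$ contributes at most
$\rho\kappa_0\log(D_k/D_j)$. Hence
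$J_t\le\rho\kappa_0\log D_t+O(1)=\frac12\kappa_0\rho\log t+O(1)$.

\smallskip
\emph{Lower bounds for $J_t$.}
Fix $r\in(0,1)$. If $\eta>0$, fix $N\in\N$ and use the chain through the points
$\lfloor r^{i/\beta}t\rfloor$, $0\le i\le N$, which are distinct for large $t$.
For $i<N$, the link ending at the $i$-th point contributes
$(1+o(1))(1-r)^2r^{i\eta}\rho t^{2\beta-1}$. Let $t\to\infty$, then $N\to\infty$,
and optimise over $r$. We have $\kappa(\eta)>1$ because $r^\eta>2r$ for small
$r$.

If $\eta=0$, use the points $\lceil r^{-2i}\rceil\le t$, starting from an index
beyond which they are distinct. Their number is asymptotic to
$\log t/(2\log\frac1r)$, and the contributions of their links tend to
$\rho(1-r)^2$ as $i\to\infty$. Optimising over $r$ gives the claim.

\smallskip
\emph{The exponent $K_t$.}
The ratio $D_k/k$ is eventually positive and tends to $0$, so it attains its
maximum at some $k_*$. For $t\ge k_*$, the function $\widehat D_t$ follows the
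chord from the origin to $(\sigma^2k_*,D_{k_*})$ and then interpolates the
remaining points. Indeed, $d_{k_*+1}\le D_{k_*}/k_*$ by maximality, and
$k\mapsto ck^\beta-\ell$ is concave. Theorem~\ref{thm:shape}(b) gives
\[
   K_t=\frac{D_{k_*}^2}{2\sigma^2k_*}
      +\rho\sum_{k_*<n\le t}\bigl(n^\beta-(n-1)^\beta\bigr)^2 .
\]
The summand is asymptotic to $\beta^2n^{2\beta-2}$, and both claims follow.
\end{proof}

\section{Results quoted from the literature}
\label{app:quoted}

Apart from \eqref{eq:forre}, which supplies the upper bound in
Corollary~\ref{cor:homog}(a), the proofs rely on three quoted results.

\begin{theorem}[Ville's inequality; {\cite{Vil39}}, {\cite[Lem.~1]{How20}}]
\label{thm:ville}
If $(N_k)_{k\ge0}$ is a nonnegative supermartingale with $N_0=1$, then
$\Prob(\sup_kN_k\ge x)\le1/x$ for all $x>0$.
\end{theorem}

\noindent It is applied under $\Prob_1$ in Lemma~\ref{lem:tilt}.

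\begin{theorem}[Minimax theorem; a special case of {\cite{Sio58}}]
\label{thm:sion}
Let $A,A'\subseteq\R^t$ be nonempty and convex, with $A$ compact. Let
$f:A\times A'\to\R$ be continuous, convex in its first argument and concave in
its second. Then
\[
   \min_{x\in A}\ \sup_{s\in A'}f(x,s)=\sup_{s\in A'}\ \min_{x\in A}f(x,s).
\]
\end{theorem}

\noindent It provides the lotteries for the lower bound in
Theorem~\ref{thm:shape}(a).

\begin{theorem}[Hardy's inequality; {\cite[Thm.~326]{HLP52}}]\label{thm:hardy}
For nonnegative numbers $y_1,y_2,\dots$,
\[
   \sum_{n\ge1}\Bigl(\frac{y_1+\dots+y_n}n\Bigr)^2\le4\sum_{n\ge1}y_n^2 .
\]
\end{theorem}

\noindent It enters only in Corollary~\ref{cor:gauss}(b).

\end{document}
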